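\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\maj}{maj}

\title{Optimal Approximation Rates for Correlation Clustering\\ with Noisy Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noisy input model for correlation clustering, $n$ items are divided into clusters of arbitrary sizes, each pair is selected independently with probability $p$, and an adversary may flip the labels of the selected pairs. Mathieu and Schudy obtained the approximation ratio $1+O(n^{-1/6})$ for $p\le 1/2-n^{-1/3}$. In this paper, we determine how close a polynomial-time algorithm can get to the optimal cost. For $p=n^{-\alpha}$ with $0<\alpha<1$, the best additive error is $\Theta(\min\{n,(np)^3\})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For constant $p\le 1/2$ it is $n^{3/2\pm o(1)}$ under the planted clique hypothesis, and for constant $p>1/2$ it is $n^{2-o(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The upper bounds give the ratio $1+O(n^{-1/3})$ for every $p\le 1/2$, both when all selected pairs are flipped and against any adversary that leaves an optimal cost of order $pn^2$. Against such adversaries this ratio is optimal up to the constant in the $O(\cdot)$.
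\end{abstract}

\section{Introduction}

Many clustering tasks provide only pairwise judgments of the form ``similar'' or ``dissimilar''. Record deduplication, coreference resolution and crowdsourced labeling are typical cases. Correlation clustering \cite{BBC} asks for the partition that contradicts the fewest judgments, with no constraint on the number or the sizes of the clusters.

The problem is APX-hard in the worst case \cite{CGW}, but admits approximation ratios tending to one when the errors occur at random locations \cite{MS}. The best rate of convergence has remained unknown. The difficulty comes from small clusters: they need not be recoverable, and an optimal solution can improve on the true partition by rearranging them.

In this paper, we give algorithms and matching hardness results for this rate as a function of the noise level. Section~\ref{sec:this} summarizes them, and Section~\ref{sec:main} has the formal statements.

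\subsection{The Noisy Input Model and Excess Cost}

An instance is a graph $G=(V,E)$ on $n$ vertices, whose edges are the similar pairs. A \emph{clustering} $\Yc$ is a partition of $V$. Its cost is the number of edges between clusters plus the number of non-edges inside clusters. We write $\OPT$ for the minimum cost and call $\cost(\Yc)-\OPT$ the \emph{excess} of $\Yc$.

The model of Mathieu and Schudy \cite{MS} generates $G$ in three steps.
\begin{enumerate}
\item Start from an arbitrary \emph{planted} clustering $\Bc$, viewed as a disjoint union of cliques.
\item Put each pair of vertices in the set $\Nc$ of \emph{noisy} pairs independently with probability $p$.
\item An adversary sees $\Bc$ and $\Nc$, chooses $F\subseteq\Nc$, and flips the pairs of $F$ between edge and non-edge.
\end{enumerate}
The adversary may be randomized and is computationally unbounded. It can therefore simulate unequal noise rates that are at most $p$. The case $F=\Nc$ is the \emph{fully random} model.

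We ask for the smallest excess that a polynomial-time algorithm can guarantee. The natural scale for comparison is $pn^2$, the order of the number of noisy pairs. A ratio tending to one needs some restriction on the adversary, who could otherwise make $\OPT$ very small (Remark~\ref{rem:ratio}). We therefore state ratios for the fully random model and for inputs with $\OPT\ge pn^2/20$.

\subsection{Related Work}

Earlier guarantees are of three kinds.

\begin{enumerate}
\item \textbf{Worst-Case Approximation.} The problem is NP-hard \cite{BBC} and APX-hard \cite{CGW}. A long line of work has lowered the constant approximation factor; see \cite{CLLN,GS} for recent results. On noisy inputs, a constant factor only gives excess $O(pn^2)$.

\item \textbf{Recovery of Planted Clusters.} Convex programs recover the planted partition, or its large clusters, under conditions on the sizes and densities \cite{MS,CJSX,ACX}. For $p\le n^{-\delta}/60$, Mathieu and Schudy recover all planted clusters of size at least $3150/\delta$ and certify that they belong to every optimal clustering. These results do not address how well the remaining vertices can be clustered.

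\item \textbf{Approximation under Noise.} Mathieu and Schudy \cite{MS} use a semidefinite relaxation to obtain the ratio $1+O(n^{-1/6})$ for $p\le1/2-n^{-1/3}$. Their method gives additive error $O(n^{3/2}/(1-2p))$, a bound that is also used in \cite{DMT}. Makarychev, Makarychev and Vijayaraghavan \cite{MMV} allow labels on an arbitrary set of pairs, and obtain a factor $1+\delta$ with an additive term $O_\delta(n\log^3n)$. We know of no improvement on the exponent $1/6$, and of no lower bound matching the rate of an algorithm in this model.
\end{enumerate}

\subsection{This paper}\label{sec:this}

Our results hold with no assumption on the planted cluster sizes. They are:
\begin{itemize}
\item A combinatorial algorithm with excess $O(\min\{n,(np)^3+\log n\})$ for polynomially small $p$ (Theorem~\ref{thm:low}).
\item A rounding of the semidefinite relaxation that replaces the factor $1/(1-2p)$ by a logarithm, and still works at $p=1/2$ (Theorem~\ref{thm:sdp}).
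\item The ratio $1+O(n^{-1/3})$ on the whole range $p\le1/2$ (Corollary~\ref{cor:ratio}).
\item A lower bound, under a worst-case complexity assumption, that matches the first algorithm up to a constant at every $p=n^{-\alpha}$ with $0<\alpha<1$ (Theorem~\ref{thm:np}). It shows that the exponent $1/3$ is optimal against an adversary.
\item Lower bounds at constant noise on both sides of $p=1/2$ (Theorem~\ref{thm:pc} and Proposition~\ref{prop:above}).
\end{itemize}

Several ingredients come from earlier work. The relaxation and the recovery of large clusters at low noise are due to \cite{MS}, as is, to our recollection, the use of a maximum matching at very low noise. We reprove the form of the recovery statement that we need. The split of the objective into a non-uniformly weighted $\ell_1$ term and a noise term controlled by \cite{BvH} appears in \cite{JHDF}, with one weight per cluster. Our weights vary by pair and are set by the adversary. The random partition used for rounding is from \cite{CKR}, and its local analysis is from \cite{FRT}. A logarithmic dependence on a ratio of weights was obtained in a worst-case setting in \cite{JKMM}. Worst-case instances are embedded in semirandom inputs in \cite{FK,DF}, and Proposition~\ref{prop:above} uses a random blow-up as in \cite{AA}.

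\subsection{Examples}

Table~\ref{tab:rates} lists the resulting rates. The first two examples show where the exponent $1/6$ can be improved.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|l}
noise level & optimal excess & upper bound & lower bound\\ \hline
$p=o(1/n)$ & $0$ & Thm.~\ref{thm:low} & trivial\\
$p=n^{-\alpha}$, $2/3\le\alpha<1$ & $\Theta((np)^3)$ & Thm.~\ref{thm:low} & Thm.~\ref{thm:np} ($\mathrm{NP}\not\subseteq\mathrm{BPP}$)\\
$p=n^{-\alpha}$, $0<\alpha\le2/3$ & $\Theta(n)$ & Thm.~\ref{thm:low} & Thm.~\ref{thm:np} ($\mathrm{NP}\not\subseteq\mathrm{BPP}$)\\
constant $p\in(0,1/2]$ & $n^{3/2\pm o(1)}$ & Thm.~\ref{thm:sdp} & Thm.~\ref{thm:pc} (planted clique)\\
constant $p>1/2$ & $n^{2-o(1)}$ & trivial & Prop.~\ref{prop:above} ($\mathrm{NP}\not\subseteq\mathrm{BPP}$)
\end{tabular}
\caption{The smallest excess attainable in polynomial time against an adversary.}
\label{tab:rates}
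\end{table}

\begin{example}[the hardest noise level]
Let $p=n^{-2/3}$, so that $pn^2=n^{4/3}$. The spectral estimate $n^{3/2}\sqrt p=n^{7/6}$ is a relative error of $n^{-1/6}$. The optimal excess is $\Theta(n)$, a relative error of order $n^{-1/3}$. This is the noise level at which the number of triangles in $\Nc$ becomes linear in $n$.
\end{example}

\begin{example}[noise close to one half]
Let $p=1/2-n^{-1/3}$. The bound $n^{3/2}/(1-2p)$ has order $n^{11/6}$, again a relative error of $n^{-1/6}$. Theorem~\ref{thm:sdp} gives $O(n^{3/2}\log n)$.
\end{example}

\begin{example}[the planted clustering is not good enough]
Let $\Bc$ consist of singletons and take the fully random model with $p=n^{-9/10}$. With high probability $G$ has a matching of size $\lfloor n/2\rfloor$, so $\Bc$ itself has excess at least $\lfloor n/2\rfloor$. Theorem~\ref{thm:low} gives excess $O(n^{3/10})$.
\end{example}

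\section{Main Results}\label{sec:main}

The \emph{gain} of a clustering is the number of edges inside clusters minus the number of non-edges inside clusters. Thus $\cost(\Yc)=|E|-\gain(\Yc)$. Logarithms are natural. ``With high probability'' means with probability $1-o(1)$ over the input and the coins of the algorithm, uniformly in the planted clustering and the adversary. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Low Noise}

Fix $\delta\in(0,1)$, and put $t=\lceil300/\delta\rceil$ and $s=100t$. For $T\subseteq V$, let $\maj(T)$ be the set of vertices adjacent to more than half of $T$. Call a set $K$ \emph{rigid} if $|K|\ge s$, every $v\in K$ has at most $|K|/100$ non-neighbors in $K\setminus\{v\}$, and every $v\notin K$ has at most $|K|/100$ neighbors in $K$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
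\textbf{Algorithm 1: Cliques and Matching}
\begin{enumerate}
\item Compute $\maj(\maj(T))$ for every $T$ of size $t$. Make each distinct rigid set found in this way a cluster. (If two of them overlap, keep none.) Let $V'$ be the set of remaining vertices.
\item Form the graph of those edges of $G[V']$ that lie in a triangle of $G[V']$. Make a cluster of each of its components that has at least three vertices and is a clique of $G$.
\item Find a maximum matching of $G$ on the vertices still unclustered. Make each matching edge a cluster, and leave the other vertices as singletons.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:low}
Let $p\le n^{-\delta}$. Algorithm 1 runs in time $n^{O(1/\delta)}$, and with high probability its output has excess
\[
O\big(\delta^{-2}\min\{n,\ (np)^3+\log n\}\big).
\]
If $np\to0$, its output is optimal with high probability.
\end{theorem}

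\subsection{Convex Relaxation up to $p=1/2$}

Identify a clustering with the matrix $y$ that has $y_{uv}=1$ if $u$ and $v$ are separated, and $y_{uv}=0$ otherwise. Let $J$ be the all-ones matrix. Every clustering belongs to
\[
\mathcal X=\{x\in[0,1]^{V\times V}:\ x=x^T,\ x_{uu}=0,\ x_{uv}\le x_{uw}+x_{wv}\ \text{for all }u,v,w,\ \ J-x\succeq0\}.
\]
The cost extends to $\mathcal X$ as $\cost(x)=\sum_{e\in E}x_e+\sum_{e\notin E}(1-x_e)$. Sums over $e$ always run over unordered pairs of distinct vertices.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 2: Relax and Round}
\begin{enumerate}
\item Find $x\in\mathcal X$ whose cost is within $1$ of the minimum over $\mathcal X$.
\item Draw $\rho$ uniformly from $[1/8,1/4]$ and, independently, a uniformly random order of $V$. Assign each $u$ to the first vertex $c$ with $x_{uc}\le\rho$. Vertices with the same assignment form a cluster.
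\item Repeat step 2 independently $n$ times and return the cheapest clustering.
\end{enumerate}
\end{minipage}}
\end{center}

Step 1 takes polynomial time, since $\mathcal X$ is bounded and the point with all off-diagonal entries $1/2$ satisfies the nontrivial constraints with constant slack.

\begin{theorem}\label{thm:sdp}
Let $(\log n)/n\le p\le1/2$ and $\gamma=\max\{1-2p,\,1/n\}$. With high probability, the output of Algorithm 2 has excess $O\big(n^{3/2}\sqrt p\,\log(2/\gamma)\big)$.
\end{theorem}

Running both algorithms gives one procedure that needs no knowledge of $p$.

\begin{corollary}\label{cor:ratio}
Run Algorithm 1 with $\delta=1/3$ and Algorithm 2, and let $\hat\Yc$ be the cheaper output. For every $p\le1/2$, the following hold with high probability.
\begin{enumerate}
\item[(i)] The excess of $\hat\Yc$ is $O(n^{-1/3}\cdot pn^2)$. In particular, $\cost(\hat\Yc)\le(1+O(n^{-1/3}))\OPT$ whenever $\OPT\ge pn^2/20$.
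\item[(ii)] In the fully random model, $\cost(\hat\Yc)\le(1+O(n^{-1/3}))\OPT$.
\end{enumerate}
\end{corollary}

\subsection{When is a Smaller Excess Impossible?}

An algorithm \emph{achieves excess} $f(n)$ if, for all large $n$, every planted clustering and every adversary, its output has excess at most $f(n)$ with probability at least $2/3$. Algorithms may be randomized. The constants $\alpha$, $p$, $q$ and $\epsilon$ below are taken rational.

\begin{theorem}\label{thm:np}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $p=n^{-\alpha}$ with $0<\alpha<1$. There is $c=c(\alpha)>0$ such that no polynomial-time algorithm achieves excess
\[
c\,\min\{n,\ (np)^3\}.
\]
This remains true if the algorithm is given the planted clustering, and if every input with $\OPT<pn^2/20$ counts as a success.
\end{theorem}

With high probability $\OPT\le|\Nc|\le pn^2$. At $\alpha=2/3$, a ratio of $1+cn^{-1/3}$ would therefore give excess at most $cn$. So Corollary~\ref{cor:ratio}(i) is optimal up to the constant, in both its additive and its multiplicative form.

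\begin{remark}\label{rem:ratio}
The hard inputs contain one large planted cluster whose only purpose is to make $\OPT$ large. If the adversary leaves that cluster intact, then $\OPT=O(\min\{n,(np)^3\})$, and the same proof rules out some constant ratio greater than one. Hence no ratio $1+o(1)$ can hold against all adversaries.
\end{remark}

For constant noise we use the \emph{planted clique hypothesis at density} $q\in(0,1/2]$; see, e.g., \cite{HWX}. It concerns testing $G(n,q)$ against $G(n,q)$ with a clique planted on $\lceil n^{1/2-\epsilon}\rceil$ uniformly random vertices. It asserts that, for every $\epsilon\in(0,1/2)$, the two error probabilities of any polynomial-time test sum to at least $1-o(1)$.

\begin{theorem}\label{thm:pc}
Assume the planted clique hypothesis at density $q$. For every constant $p\in[q/(1+q),1/2)$ and every $\epsilon>0$, no polynomial-time algorithm achieves excess $n^{3/2-\epsilon}$, even in the fully random model.
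\end{theorem}

The usual density $q=1/2$ covers $p\ge1/3$, and smaller $q$ covers smaller $p$. An adversary can simulate a lower noise rate, so against an adversary the bound also holds at $p=1/2$. Beyond that point, no polynomial improvement on the trivial bound $n^2$ is possible.

\begin{proposition}\label{prop:above}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every constant $p>1/2$ and every $\epsilon>0$, no polynomial-time algorithm achieves excess $n^{2-\epsilon}$.
\end{proposition}

\section{Future Directions}

\paragraph{Fully Random Noise.} Theorem~\ref{thm:np} uses the adversary. We have not shown that the exponent $1/3$ is optimal in the fully random model. For planted singletons and $p$ of order $n^{-2/3}$, this is a question about packing triangles and edges in $G(n,p)$ to within $o(n)$ of the optimum.

\paragraph{Slowly Vanishing Noise.} Our bounds are not matched when $p\to0$ with $p=n^{-o(1)}$, where the exponent of the excess moves from $3/2$ to $1$. We also give no lower bound for $p=n^{-1+o(1)}$, and we do not know whether the logarithm in Theorem~\ref{thm:sdp} is needed.

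\paragraph{Running Time.} We have not optimized the constants in Algorithm 1, and the degree of its running time is very large. A practical algorithm with the same excess would be useful.

\appendix

\section{Proofs for the Algorithms}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:low}}

Call a planted cluster \emph{large} if it has at least $s$ vertices, and \emph{small} otherwise. We first show that step 1 handles the large clusters exactly. We then show that steps 2 and 3 are optimal outside a small exceptional set.

\begin{lemma}\label{lem:noise}
If $p\le n^{-\delta}$, the following hold with high probability.
\begin{enumerate}
\item[(N1)] For all disjoint $S,T$ with $|S|,|T|\ge t$, at most $|S||T|/100$ of the pairs between $S$ and $T$ are noisy.
\item[(N2)] For every planted cluster $C$ and every vertex $v$, at most $\max\{t,|C|/100\}$ of the pairs between $v$ and $C$ are noisy.
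\end{enumerate}
\end{lemma}

\begin{proof}
By averaging, it suffices to prove (N1) for $|S|=|T|=t$. The failure probability is at most $n^{2t}2^{t^2}p^{t^2/100}\le2^{t^2}n^{-t}$. For (N2), put $j=\max\{t,|C|/100\}$. For large $n$, a given pair $(v,C)$ fails with probability at most $2^{|C|}p^j\le(2^{100}p)^j\le(2^{100}p)^t=O(n^{-300})$. There are at most $n^2$ such pairs.
\end{proof}

Call a set \emph{cohesive} if, however it is split in two, at least half of the crossing pairs are edges. Every cluster of an optimal clustering is cohesive, since otherwise a split would lower the cost. Every rigid set $K$ is cohesive too, since each vertex on the smaller side of a split misses at most $|K|/100$ vertices of the larger side.

\begin{lemma}\label{lem:large}
Assume (N1) and (N2).
\begin{enumerate}
\item[(a)] Every nonempty cohesive set $K$ meets a planted cluster $C$ with $|K\setminus C|<3t$.
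\item[(b)] Every large planted cluster is a cluster of every optimal clustering.
\item[(c)] Step 1 of Algorithm 1 returns exactly the large planted clusters.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a split of $K$ such that no planted cluster meets both sides. All crossing edges are noisy, so by (N1) one side has fewer than $t$ vertices. If some planted $C$ has $|K\cap C|\ge t$, this gives $|K\setminus C|<t$. Otherwise all the intersections $K\cap C$ have fewer than $t$ vertices. If $|K|\ge3t$, some union of them has size in $[t,2t)$, and both it and its complement in $K$ have at least $t$ vertices. This is impossible, so $|K|<3t$.

(b) Let $\Oc$ be optimal. Suppose the claim fails, and let $C$ be a planted cluster of maximum size among those that are not clusters of $\Oc$. Then $C$ is large.

Let $v\in C$ lie in the cluster $K$ of $\Oc$. We claim that
\begin{equation}\label{eq:outside}
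v\text{ has at most }0.04|C|\text{ neighbors in }K\setminus C.
\end{equation}
Let $C'$ be the planted cluster given by (a) for $K$. If $C'=C$, then $|K\setminus C|<3t\le0.03|C|$. If $C'\ne C$, then $C'$ meets $K$ but does not contain $v$, so it is not a cluster of $\Oc$. Hence $|C'|\le|C|$, and by (N2) the vertex $v$ has at most $0.01|C|$ neighbors in $C'$. Together with $|K\setminus C'|<3t$, this gives \eqref{eq:outside}.

Let $K_1$ be the cluster of $\Oc$ that contains more than half of $C$, with $K_1=\emptyset$ if there is none. Put $R=C\setminus K_1$. Remove the vertices of $C$ from their clusters and make $C$ a new cluster. Three kinds of pairs change status.
\begin{itemize}
\item Pairs inside $C$ that were separated. Each vertex of $R$ was separated from at least half of $C$, so there are at least $|R||C|/4$ such pairs. Each has an endpoint in $R$, so at most $0.01|R||C|$ are non-edges. Joining them lowers the cost by at least $0.23|R||C|$.
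\item Pairs between $R$ and $V\setminus C$ that were together. By \eqref{eq:outside}, separating them raises the cost by at most $0.04|R||C|$.
\item Pairs between $K_1\cap C$ and $K_1\setminus C$. By (N2), separating them lowers the cost by at least $0.48|C||K_1\setminus C|$.
\end{itemize}
Optimality forces $R=\emptyset$ and $K_1\setminus C=\emptyset$. Then $K_1=C$, a contradiction.

(c) Let $C$ be large. It is rigid by (N2). Take $T\subseteq C$ of size $t$ and put $T'=\maj(T)$. A vertex of $T'\triangle C$ outside $T$ has at least $t/2$ noisy pairs into $T$. By (N1) there are fewer than $t$ such vertices, so $|T'\triangle C|<2t\le0.02|C|$. By (N2), each vertex of $C$ has more than $0.9|C|$ neighbors in $T'$, and each other vertex has at most $0.03|C|$. Thus $\maj(T')=C$.

Conversely, let $K$ be rigid. By (a), some planted $C$ has $|K\cap C|\ge0.97|K|$. By rigidity, every vertex of $K\triangle C$ has at least $0.96|K|$ noisy pairs into $K\cap C$. Then (N1) gives $|C\setminus K|<t$, so $|C|\le1.01|K|$. Now (N2) allows at most $0.02|K|$ noisy pairs from any vertex into $C$. Hence $K=C$.
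\end{proof}

A graph is \emph{diamond-free} if no four vertices induce exactly five edges. The next lemma is also used for the lower bound.

\begin{lemma}\label{lem:split}
In a diamond-free graph, every clustering can be refined in polynomial time to a partition into cliques without lowering the gain.
\end{lemma}

\begin{proof}
Let $K$ be a cluster and $Q$ a maximal clique of the graph induced on $K$. If $|Q|=1$, no edge joins $Q$ to $K\setminus Q$. Suppose $|Q|\ge2$. Every $v\in K\setminus Q$ has a non-neighbor in $Q$. It therefore has at most one neighbor in $Q$, since two neighbors would give four vertices inducing five edges. In both cases at most half of the pairs between $Q$ and $K\setminus Q$ are edges. Split off $Q$ and repeat.
\end{proof}

\begin{lemma}\label{lem:clean}
Suppose the vertices of a graph $H$ are partitioned into a set $U_0$ and cliques $Q_1,\dots,Q_k$ of size at least three, and that every triangle lies inside some $Q_i$. Then the maximum gain is $\sum_i\binom{|Q_i|}{2}+\nu(H[U_0])$, where $\nu$ is the size of a maximum matching.
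\end{lemma}

\begin{proof}
The stated value is clearly attained. Two triangles sharing an edge lie in the same $Q_i$, so $H$ is diamond-free. By Lemma~\ref{lem:split}, some optimal clustering consists of subsets of the $Q_i$, single edges and singletons.

Suppose $j$ vertices of $Q_i$ are paired with vertices outside $Q_i$. Making $Q_i$ a cluster loses these $j$ edges and adds at least $j(|Q_i|-1)/2\ge j$ edges. After doing this for every $i$, the other non-singleton clusters form a matching in $H[U_0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The running time is dominated by the enumeration in step 1. Assume (N1) and (N2), and let $\Oc$ be optimal. By Lemma~\ref{lem:large}, $V'$ is the union of the small planted clusters, and the output agrees with $\Oc$ outside $V'$. So the excess is the difference of the two gains on $V'$.

By Lemma~\ref{lem:large}(a), the clusters of $\Oc$ in $V'$ have fewer than $s+3t\le2s$ vertices. Their total gain is thus at most $sn$. The output has nonnegative gain on $V'$, so its excess is at most $sn$. This proves the bound for $p\ge n^{-2/3}$, and we now assume $p<n^{-2/3}$.

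Call a triangle of $G[V']$ \emph{mixed} if it is not inside one planted cluster. Call a small planted cluster \emph{dirty} if it contains a noisy pair or meets a mixed triangle, and \emph{clean} otherwise. Let $U$ be the union of the clean clusters, and $U_0$ the union of those of size at most two. Then $G[U]$ satisfies the hypothesis of Lemma~\ref{lem:clean}.

Step 2 selects every clean cluster of size at least three. It selects no vertex of $U_0$, since these lie in no triangle of $G[V']$. Hence the output has gain on $V'$ at least the maximum gain of $G[U]$. On the other hand, deleting a vertex of $V'\setminus U$ from $\Oc$ lowers its gain by at most $2s$. The excess is therefore at most $2s|V'\setminus U|$.

We bound this using three counts:
\begin{itemize}
\item $X_1$, the number of noisy pairs inside small clusters;
\item $X_2$, the number of choices of a pair $uv$ inside a small cluster and a third vertex $w$ with $uw,vw\in\Nc$;
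\item $X_3$, the number of triangles of $\Nc$.
\end{itemize}
Every mixed triangle is counted by $X_2$ or $X_3$. So there are at most $3(X_1+X_2+X_3)$ dirty clusters, and
\begin{equation}\label{eq:counts}
\text{excess}\le6s^2(X_1+X_2+X_3).
\end{equation}
We have $\E X_1\le snp$, $\E X_2\le s(np)^2$ and $\E X_3\le(np)^3/6$. Also $\operatorname{Var}X_3\le(1+3np^2)\E X_3\le(np)^3$.

Put $L=(np)^3+\log n$. Chebyshev's inequality gives $\prob(X_3>L)=O(1/L)$. Since $\E(X_1+X_2)\le2sL^{2/3}$, Markov's inequality gives $\prob(X_1+X_2>L)=o(1)$. So the excess is at most $12s^2L$ with high probability. If $np\to0$, all three expectations tend to zero, and the right side of \eqref{eq:counts} vanishes with high probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}

We use the following consequence of Corollary 3.12 of \cite{BvH} and symmetrization.

\begin{lemma}[\cite{BvH}]\label{lem:norm}
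Let $M$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose its entries above the diagonal are independent, centered, bounded by $1$ in absolute value, and have variance at most $p$. If $np\ge\log n$, then $\|M\|=O(\sqrt{np})$ with probability at least $1-1/n$.
\end{lemma}

Step 2 of Algorithm 2 depends only on $x$. The next lemma can therefore be applied with a target $b$ and weights $w$ that the algorithm does not know.

\begin{lemma}\label{lem:round}
Let $x\in\mathcal X$, let $b$ be a clustering, and let $w_e\in[1-2p,3]$ for every pair $e$. Put $W=\sum_ew_e|x_e-b_e|$. The clustering $y$ produced by step 2 satisfies
\[
\E\sum_ew_e|y_e-b_e|\le\big(112+8\log(2/\gamma)\big)W.
\]
\end{lemma}

\begin{proof}
Write $z_e=|x_e-b_e|$. Every cluster of $y$ has $x$-diameter at most $1/2$. If $b_e=1$, then $y_e=0$ is possible only when $z_e\ge1/2$, so $\prob(y_e\ne b_e)\le2z_e$. If $b_e=0$ and $x_e>1/16$, then trivially $\prob(y_e\ne b_e)\le16z_e$. These two kinds of pairs contribute at most $16W$.

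It remains to treat pairs $uv$ with $b_{uv}=0$ and $x_{uv}\le1/16$. Define
\[
a_u=|\{c:x_{uc}\le1/16\}|,\qquad A_u=|\{c:x_{uc}\le1/2\}|.
\]
List the vertices as $c_1,\dots,c_n$ in nondecreasing order of $d_j=\min\{x_{uc_j},x_{vc_j}\}$. Suppose $u$ and $v$ are separated, and let $c_j$ be the first vertex in the random order that is within $\rho$ of one of them. It is not within $\rho$ of the other, so $d_j\le\rho<d_j+x_{uv}$. It also precedes $c_1,\dots,c_{j-1}$ in the random order. For fixed $j$, these two conditions hold with probability at most $8x_{uv}/j$. The first one requires $1/16<d_j\le1/4$, and hence $a_u<j\le A_u$. Summing over $j$,
\begin{equation}\label{eq:frt}
\prob(y_{uv}=1)\le8z_{uv}\log(A_u/a_u).
\end{equation}

Call $u$ \emph{regular} if $A_u/a_u\le2/\gamma$. By \eqref{eq:frt}, the remaining pairs with both endpoints regular contribute at most $8\log(2/\gamma)W$.

Suppose $u$ is not regular. Since $A_u/a_u\le n$, we have $\gamma>2/n$, so $\gamma=1-2p\le w_e$ for all $e$. Moreover $A_u-a_u\ge a_u/\gamma$. Each $c$ with $1/16<x_{uc}\le1/2$ has $z_{uc}\ge1/16$, because $b_{uc}\in\{0,1\}$. Therefore
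\[
a_u\le\gamma(A_u-a_u)\le16\sum_{c\ne u}w_{uc}z_{uc}.
\]
Summing over $u$, at most $32W$ pairs have $x_e\le1/16$ and an endpoint that is not regular. Each has weight at most $3$, so they contribute at most $96W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $b$ be the matrix of the planted clustering, and define
\[
w_e=1-2p+2\cdot\mathbf 1\{e\in\Nc\setminus F\},\qquad
M_e=(1-2b_e)\big(\mathbf 1\{e\in\Nc\}-p\big),\qquad M_{uu}=0.
\]
For any $x'\in\mathcal X$ we have $|x'_e-b_e|=(1-2b_e)(x'_e-b_e)$. Hence
\[
\cost(x')-\cost(b)=\sum_e\big(1-2\cdot\mathbf 1\{e\in F\}\big)|x'_e-b_e|
=\sum_ew_e|x'_e-b_e|-\langle M,x'-b\rangle,
\]
where the matrix inner product counts each pair twice. Both $J-x'$ and $J-b$ are positive semidefinite with trace $n$. With $\eta=2n\|M\|$, it follows that
\begin{equation}\label{eq:signal}
\Big|\cost(x')-\cost(b)-\sum_ew_e|x'_e-b_e|\Big|\le\eta\qquad\text{for all }x'\in\mathcal X.
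\end{equation}
The matrix $M$ does not depend on the adversary, and Lemma~\ref{lem:norm} gives $\eta=O(n^{3/2}\sqrt p)$ with high probability.

We apply \eqref{eq:signal} three times. For an optimal clustering it gives $\OPT\ge\cost(b)-\eta$, since $w\ge0$. For the solution $x$ of step 1 it gives $W\le\eta+1$, since $\cost(x)\le\cost(b)+1$. For a rounded clustering $y$ it then gives
\[
\cost(y)-\OPT\le\sum_ew_e|y_e-b_e|+2\eta.
\]
By Lemma~\ref{lem:round} and Markov's inequality, each repetition has excess $O((\eta+1)\log(2/\gamma))$ with probability at least $1/2$, given the input. All $n$ repetitions fail with probability at most $2^{-n}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ratio}}

\begin{lemma}\label{lem:opt}
In the fully random model with $p\le1/2$, the following hold with high probability. If $np\ge20\log n$, then $\OPT\ge pn^2/5$. If $np\ge1/\log n$, then $\OPT=\Omega(n/\log^2n)$.
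\end{lemma}

\begin{proof}
The cost of a fixed clustering stochastically dominates a binomial variable with parameters $\binom n2$ and $p$. It is below $\frac p2\binom n2$ with probability at most $\exp(-\frac p8\binom n2)$. A union bound over at most $n^n$ clusterings proves the first claim.

For the second, note that every clustering errs on some pair of each induced two-edge path. It suffices to find $\Omega(n/\log^2n)$ such triples, no two of which share a pair.

If some planted cluster has at least $n/10$ vertices, fix $\Omega(n^2)$ triples in it, no two sharing a pair. Each independently induces a path with probability $3p(1-p)^2\ge3p/4$, and the claim follows.

Otherwise, group the planted clusters into three sets $V_1,V_2,V_3$ of size at least $n/5$. Process $\lfloor n/10\rfloor$ vertices $u\in V_1$ in turn. Reveal the pairs from $u$ to the unused vertices of $V_2$ and $V_3$, of which there are at least $n/10$ in each set. With conditional probability $\Omega(1/\log^2n)$, the vertex $u$ has unused neighbors $v\in V_2$ and $w\in V_3$. In that case, mark one such $v$ and $w$ as used and reveal $vw$, which is a non-edge with probability at least $1/2$. The number of disjoint induced paths found thus dominates a binomial variable with mean $\Omega(n/\log^2n)$.
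\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
If $np\le1/\log n$, the output is optimal by Theorem~\ref{thm:low}, and both parts hold. If $1/(n\log n)\le p\le n^{-1/3}$, then $\min\{n,(np)^3\}\le n^{2/3}\cdot np$ and $\log n=o(pn^{5/3})$, so Theorem~\ref{thm:low} gives (i). If $n^{-1/3}\le p\le1/4$, Theorem~\ref{thm:sdp} gives excess $O(n^{3/2}\sqrt p)=O(pn^{5/3})$. If $p\ge1/4$, it gives $O(n^{3/2}\log n)=o(pn^{5/3})$. This proves (i).

For $np\ge20\log n$, part (ii) follows from (i) and Lemma~\ref{lem:opt}. For $1/\log n\le np\le20\log n$, the excess is $O(\log^3n)$ while $\OPT=\Omega(n/\log^2n)$.
\end{proof}

\section{Proofs for Hardness}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:np}}

We encode three-dimensional matching in a graph that needs only one triangle of $\Nc$ per gadget. The other edges are planted or lie on long paths. We use two published results.

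An instance of three-dimensional matching consists of disjoint sets $I_1,I_2,I_3$ and a family of triples in $I_1\times I_2\times I_3$. The goal is to find as many disjoint triples as possible. Write $\mu$ for the maximum.

\begin{lemma}[\cite{CC}]\label{lem:3dm}
It is NP-hard to approximate $\mu$ within any constant factor smaller than $95/94$, even when every element lies in exactly two triples.
\end{lemma}

In such an instance $|I_1|=|I_2|=|I_3|=m$ and there are $2m$ triples. Each triple meets at most three others, so $\mu\ge m/2$.

The second result is Theorem 1.6 of \cite{FKNP}, in its standard form for independent sampling.

\begin{lemma}[\cite{FKNP}]\label{lem:spread}
There is an absolute constant $K_0$ with the following property. Let $\mathcal S$ be a nonempty family of $h$-element subsets of a finite ground set. Suppose that a uniformly random $S\in\mathcal S$ satisfies $\prob(T\subseteq S)\le\kappa^{-|T|}$ for every set $T$. Keep each element of the ground set independently with probability at least $K_0(\log h)/\kappa$. Then the kept elements contain a member of $\mathcal S$ with probability tending to one as $h\to\infty$.
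\end{lemma}

\paragraph{The gadget graph.} Fix an integer $\ell\ge2$ and an instance as in Lemma~\ref{lem:3dm}. Build a graph $H$ as follows.
\begin{itemize}
\item For each $i\in I_1$, create a vertex $c_i$.
\item For each triple $\tau=(i,j,k)$, create two \emph{ports} $(\tau,j)$ and $(\tau,k)$, called the \emph{wing} of $\tau$, and put a triangle on them and $c_i$. The two triangles at $c_i$ form a \emph{bowtie}.
\item For each $j\in I_2\cup I_3$, join its two ports by a path with $2\ell$ edges and $2\ell-1$ new interior vertices.
\end{itemize}
There are $m$ bowties and $2m$ paths, and each port is an end of exactly one path. The only triangles are those of the bowties. No two of them share an edge, so $H$ is diamond-free.

\begin{lemma}\label{lem:gadget}
The maximum gain of $H$ is $2m(\ell+1)+\mu$. From a clustering of gain $2m(\ell+1)+g$, one can compute at least $g$ disjoint triples in polynomial time.
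\end{lemma}

\begin{proof}
Take $\mu$ disjoint triples. In each bowtie declare one wing \emph{free}, using the wing of a chosen triple when there is one. Make the triangle of the other wing a cluster. This gains $3m$. For each port of a chosen triple, perfectly match the port together with the interior of its path, using $\ell$ edges. These paths are distinct because the triples are disjoint. On every other path take $\ell-1$ disjoint interior edges. In each of the other $m-\mu$ free wings, pair the two ports. The total gain is
\[
3m+2m(\ell-1)+2\mu+(m-\mu)=2m(\ell+1)+\mu.
\]

Conversely, take any clustering. By Lemma~\ref{lem:split} we may assume that its clusters are triangles, edges and singletons. If a bowtie has no triangle cluster, make one of its triangles a cluster. This gains $3$ and destroys at most three edge clusters. Now every bowtie has exactly one triangle cluster, and we call its other wing free. Every edge cluster is a path edge or the edge of a free wing.

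A path contains at most $\ell$ edge clusters. If it contains $\ell$, then one of them covers a port, since there are only $2\ell-1$ interior vertices. Choose one such port on the path and call it \emph{active}. The gain is then at most
\[
3m+2m(\ell-1)+\#\{\text{active ports}\}+\#\{\text{free wings that are clusters}\}.
\]
An active port lies in a free wing that is not a cluster. So each free wing contributes $2$ to the last two terms if both its ports are active, and at most $1$ otherwise. Hence the gain is at most $2m(\ell+1)$ plus the number of wings with two active ports. The triples of these wings are disjoint, because each bowtie has one free wing and each path has at most one active port.
\end{proof}

\paragraph{Embedding in the noise.} Put $p_0=\min\{p,n^{-2/3}\}$ and $\phi(n)=(np_0)^3=\min\{n,(np)^3\}$. Choose $\ell\ge2$ with
\begin{equation}\label{eq:ell}
1-\frac1{2\ell}>\max\{\alpha,2/3\}.
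\end{equation}
Let $r=\lfloor n/20\rfloor$. Let $\Bc$ consist of one cluster $D$ of size $\lceil n/2\rceil$, then $r$ clusters of size three, and singletons. In every bowtie of $H$, fix one triangle and call it \emph{marked}.

\begin{lemma}\label{lem:embed}
Suppose that $\phi(n)\ge10^5\ell m$ and $m$ is large. With probability at least $0.95$, there is a copy of $H$ on $V\setminus D$ whose marked triangles are planted clusters, and whose other edges are noisy pairs between different planted clusters.
\end{lemma}

\begin{proof}
The event is increasing in $\Nc$, so we may assume that the noise rate is $p_0$. Let $S_1$ contain one vertex from each planted cluster of size three. Let $S_2,S_3$ be disjoint sets of $r$ singletons each. Let $P$ be the set of the remaining singletons, so $|P|\ge n/5$.

\emph{Bowties.} The number of triangles of $\Nc$ with one vertex in each of $S_1,S_2,S_3$ has mean
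\[
\lambda=(rp_0)^3\ge\phi(n)/10^4\ge2m,
\]
and variance at most $\lambda(1+3rp_0^2)\le2\lambda$. So it is at least $3\lambda/4$ with high probability. The expected number of ordered pairs of distinct such triangles with a common vertex is at most
\[
\lambda(3r^2p_0^3+3rp_0^2)\le\lambda\big(3/400+o(1)\big)\le\lambda/100.
\]
By Markov's inequality, with probability at least $0.96$ at most $\lambda/4$ of the triangles meet another one. Discarding them leaves at least $\lambda/2\ge m$ disjoint triangles. Each forms a bowtie with the planted cluster of its vertex in $S_1$. Use $m$ of these as the bowties of $H$. No pair with an endpoint in $P$ has been examined so far.

\emph{Paths.} The paths of $H$ have fewer than $4\ell m\le n/10$ interior vertices. Map them into $P$ by a uniformly random injection, and let $S$ be the resulting set of $h=4\ell m$ path edges. Different injections give different sets, so $S$ is uniform on a family $\mathcal S$. Any $j$ given interior vertices have prescribed images with probability at most $(10/n)^j$.

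Let $T$ be a subset of some member of $\mathcal S$. We bound $\prob(T\subseteq S)$ by a union bound over the possible preimages of the vertices of $T$ in $P$. Each component of $T$ is a path, say with $e$ edges, and contributes one of the following factors.
\begin{itemize}
\item With exactly one port, it has $e$ vertices in $P$ and their preimages are determined. The factor is $(10/n)^e$.
\item With two ports, it has $e=2\ell$ edges and $2\ell-1$ vertices in $P$, again with determined preimages. The factor is $(10/n)^{2\ell-1}$.
\item With no port, it has $e+1$ vertices in $P$. Their preimages are determined by a starting vertex and a direction, which gives at most $n/5$ choices. The factor is $(n/5)(10/n)^{e+1}\le(20/n)^e$.
\end{itemize}
Each factor is at most $\kappa^{-e}$ for $\kappa=(n/20)^{1-1/(2\ell)}$. Thus $\prob(T\subseteq S)\le\kappa^{-|T|}$. By \eqref{eq:ell}, $p_0\kappa$ grows like a positive power of $n$. Lemma~\ref{lem:spread} shows that, with high probability, $\Nc$ contains a member of $\mathcal S$. This completes the copy of $H$.
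\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Put $c=1/(4\cdot10^7\ell)$, and suppose an algorithm achieves excess $c\phi(n)$, with the two concessions in the statement. Take an instance of Lemma~\ref{lem:3dm} with $m$ large. Let $n$ be the least integer with $\phi(n)\ge10^5\ell m$. Since $\phi(n)=n^{\min\{1,3-3\alpha\}}$, this $n$ is polynomial in $m$ and $\phi(n)\le2\cdot10^5\ell m$. In particular $c\phi(n)\le m/200$.

Consider the following adversary for $\Bc$. It flips every noisy pair inside $D$. If a copy of $H$ as in Lemma~\ref{lem:embed} exists, it also flips the edges of one such copy that are not in marked triangles. It flips nothing else. When the copy exists, $G$ is the disjoint union of
\begin{equation}\label{eq:union}
H,\qquad r-m\text{ triangles},\qquad\text{isolated vertices},\qquad\text{a sample of }G(\lceil n/2\rceil,1-p).
\end{equation}
The last graph is independent of the event that the copy exists. Lemma~\ref{lem:opt}, applied on $D$, shows that $\OPT\ge pn^2/20$ with high probability.

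Now rename the vertices by a uniformly random permutation. The guarantee of the algorithm holds for each permutation, and hence on average. Conditioned on the existence of the copy, the input is a uniformly relabeled version of \eqref{eq:union}. Its planted clusters are $D$, the marked triangles, the $r-m$ other triangles, and singletons. Under this conditional law, the algorithm has excess at most $m/200$ with probability at least $2/3-0.05-o(1)>0.6$.

The reduction samples from this conditional law directly, by building \eqref{eq:union} and relabeling it. This takes polynomial time, because it never has to generate $\Nc$ or find the embedding. It then runs the algorithm.

Splitting the output along the parts of \eqref{eq:union} does not raise its cost, and $\OPT$ is additive over these parts. So, on success, the restriction of the output to $H$ has excess at most $m/200$. Lemma~\ref{lem:gadget} yields at least $\mu-m/200\ge0.99\mu$ disjoint triples. Since $100/99<95/94$, Lemma~\ref{lem:3dm} implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
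\end{proof}

For Remark~\ref{rem:ratio}, let the adversary leave $D$ intact. Then $\OPT\le|E(H)|=(4\ell+6)m$, so a ratio of $1+1/(200(4\ell+6))$ already gives excess at most $m/200$.

\subsection{Proof of Theorem~\ref{thm:pc}}

The reduction hides the unknown clique among many clusters that it plants itself. A clustering with small excess must approximately recover most of them, and it cannot tell which one is the unknown one.

\begin{proof}
We may assume $\epsilon<1/2$. Let $\Gamma$ be the graph to be tested, with $n_0$ vertices and clique size $k=\lceil n_0^{1/2-\epsilon/2}\rceil$. Put $r=\lfloor n_0/k\rfloor$. Build $G$ as follows, with all choices independent.
\begin{enumerate}
\item Keep each edge of $\Gamma$ with probability $1-p$. Turn each non-edge into an edge with probability $(p-q(1-p))/(1-q)$, which lies in $[0,1]$.
\item Add $r-1$ groups of $k$ new vertices. Join each pair inside a group with probability $1-p$, and each other pair with a new endpoint with probability $p$.
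\item Relabel the $n=n_0+(r-1)k\le2n_0$ vertices uniformly at random.
\end{enumerate}
Run the assumed algorithm on $G$. Declare ``planted'' if, for some output cluster, its original vertices number at least $k/2$ and have edge density at least $0.9$ in $\Gamma$.

Suppose $\Gamma\sim G(n_0,q)$. By Hoeffding's inequality, a set of this size and density exists with probability at most $\sum_{j\ge k/2}n_0^j\exp(-0.32\binom j2)=o(1)$.

Suppose instead that $\Gamma$ has a planted clique. After step 1, the pairs inside the clique are edges with probability $1-p$, and all other original pairs are edges with probability $p$, independently. So $G$ follows the fully random model with $r$ clusters of size $k$ and $n_0-k$ singletons. By step 3, given $\Bc$, $G$ and the output, the original clique is uniform among these $r$ clusters.

Let $\Yc$ be a fixed clustering that differs from $\Bc$ on $d$ pairs. Then $\cost(\Yc)-\cost(\Bc)$ is a sum of $d$ independent signs, each with mean $\beta=1-2p>0$. It is at most $\beta d/2$ with probability at most $\exp(-\beta^2d/8)$. By a union bound, with high probability every clustering with $d\ge16\beta^{-2}n\log n$ has excess at least $\beta d/2$. Hence, with probability at least $2/3-o(1)$, the output satisfies
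\[
d=O(n^{3/2-\epsilon}+n\log n)=o(rk^2).
\]

Write $K(u)$ for the output cluster of $u$. Then $\sum_{C\in\Bc}\sum_{u\in C}|K(u)\triangle C|=2d$. So all but $o(r)$ of the planted clusters $C$ of size $k$ contain a vertex $u$ with $|K(u)\triangle C|\le k/100$. By uniformity, the original clique is such a cluster with probability at least $2/3-o(1)$. In that case $K(u)$ has at most $1.01k$ original vertices, of which at least $0.99k$ form a clique in $\Gamma$. Their density exceeds $0.9$, and the test declares ``planted''.

The two error probabilities sum to at most $1/3+o(1)$, contrary to the hypothesis.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:above}}

\begin{proof}
Let $\Gamma$ be an arbitrary graph on $m$ vertices, with maximum gain $g^\star$. Finding a clustering of gain $g^\star$ is NP-hard \cite{BBC}. Choose an integer $a$ with $2/(a+1)<\min\{\epsilon,1/2\}$. Replace each vertex of $\Gamma$ by a block of $h=m^a$ vertices, so that $n=mh$ and $h^2=n^{2-2/(a+1)}$.

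Generate $G$ with independent edges. The edge probability is $p$ between blocks adjacent in $\Gamma$, it is $1-p$ between other distinct blocks, and it is $1/2$ inside a block. All three are at most $p$. So an adversary can produce this distribution from planted singletons, by flipping each noisy pair with a suitable probability.

For a clustering $\Yc$ of $G$, pick one uniformly random representative from each block. This induces a clustering of $\Gamma$. Let $\bar g(\Yc)$ be its expected gain. Then $\max_\Yc\bar g(\Yc)=g^\star$, and the expectation of $\gain(\Yc)$ over $G$ is $(2p-1)h^2\bar g(\Yc)$. By Hoeffding's inequality and a union bound over at most $n^n$ clusterings, with high probability every gain is within $2n^{3/2}\sqrt{\log n}$ of its expectation. An output $\Yc$ with excess at most $n^{2-\epsilon}$ therefore satisfies
\[
g^\star-\bar g(\Yc)\le\frac{n^{2-\epsilon}+4n^{3/2}\sqrt{\log n}}{(2p-1)h^2}=o(1).
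\]
Gains in $\Gamma$ are integers not exceeding $g^\star$. By Markov's inequality, random representatives then give an optimal clustering of $\Gamma$ with probability $1-o(1)$. The whole procedure succeeds with probability at least $2/3-o(1)$, so $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
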